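# The Limits of Instance Adaptivity in Implicitly Regularized Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped gradient descent on a quadratic parametrization of least squares is known to estimate a strong $k$-sparse signal as accurately, in the $\ell_\infty$ norm, as least squares on the true support. This guarantee requires a restricted isometry constant $\delta\lesssim k^{-1/2}$. We show that the exponent can be lowered to $1/4$ and no further. For larger $\delta$ we construct designs on which a few null coordinates turn centered noise into a bias. No stopping time then reaches the oracle rate, however strong the signal is. Between $k^{-1/2}$ and $k^{-1/4}$ the oracle rate is attainable, but the sharp threshold on the smallest signal coordinate is three times the universal threshold. In the $\ell_2$ norm there is a phase transition at every odd multiple of the universal threshold, and each one multiplies the dimension-dependent part of the worst-case squared error by $\delta^2$. Both lower bounds are matched by one upper bound that holds for all restricted isometry designs.

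## 1 Introduction

In sparse linear regression we observe $y=Xw^\star+\xi$, where $X$ is an $n\times d$ design matrix, $w^\star$ has $k$ non-zero coordinates and $\xi\sim N(0,\sigma^2I)$. Two scales govern the problem: the noise level of one coordinate, $\bar\sigma=\sigma/\sqrt n$, and the universal threshold $\lambda=\bar\sigma\sqrt{2\log d}$. The minimax squared error is of order $k\lambda^2$. An oracle that knows the support has squared error of order $k\bar\sigma^2$ and $\ell_\infty$ error of order $\bar\sigma\sqrt{\log k}$, neither of which depends on $d$.

Vaškevičius, Kanade and Rebeschini [12] showed that unpenalized gradient descent can imitate this oracle. They write $w=u\odot u-v\odot v$, initialize near zero and stop early. Once the smallest signal coordinate is a large enough multiple of $\lambda$, their $\ell_\infty$ bound becomes $O(\bar\sigma\sqrt{\log k})$. This *instance adaptivity* separates the method from the lasso, whose bias is of order $\lambda$.

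Their proof needs the restricted isometry property (RIP) with $\delta\lesssim 1/\sqrt k$, up to a logarithm. On the basis of simulations, they suggest that this restriction comes from the analysis rather than the algorithm. Explicit non-convex methods indeed match the oracle under a small constant $\delta$ [9, 14]. We ask how much of the gap gradient descent can close.

### 1.1 Our Contributions

Take $\delta=k^{-\beta}$ and $k=d^{o(1)}$. In the worst case over designs, the answer is as follows.

| RIP exponent | Smallest signal needed for the oracle $\ell_\infty$ rate |
|---|---|
| $\beta>1/2$ | $\lambda$ |
| $1/4<\beta<1/2$ | $3\lambda$ |
| $\beta<1/4$ | no signal strength suffices |

We prove this by identifying two obstructions and showing that there are no others.

The first obstruction is *rectification* (Theorem 1). While the signal is being fitted, about $\delta^2k$ null coordinates can be activated with a common sign. Afterwards each of them fits its noise only if the noise has that sign. Together they bias a true coordinate by order $\delta^2\sqrt k\,\bar\sigma$.

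The second is a *cascade* (Theorem 2). A group of true coordinates can push a smaller group towards the wrong sign, which pushes a still smaller group, and so on. The first group is fitted in one unit of time and each later group needs two more. This creates thresholds at $3\lambda,5\lambda,7\lambda,\dots$

Both lower bounds concern discrete gradient descent on underdetermined systems. They hold simultaneously for all stopping times and for all step sizes and initializations allowed in the adaptivity result of [12]. Theorem 3 gives matching upper bounds at an explicit stopping time.

### 1.2 Related Work

**Sparse Recovery.** Zhang [14] shows that multi-stage convex relaxation recovers the oracle estimator under constant sparse eigenvalue conditions, for signals of order $\lambda$. Ndaoud [9] identifies $\bar\sigma\sqrt{2\log(ed/k)}$ as the sharp threshold for the oracle $\ell_2$ rate, and attains it by iterative thresholding whenever $\delta\to0$. Our obstructions therefore belong to the algorithm and not to the statistical problem. Chen, Li, Tian and Zhu [5] prove that $\ell_\infty$ recovery needs $k^2$ samples when the noise is adversarial. Our noise is Gaussian and independent of the design.

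**Implicit Regularization.** The guarantees of [12, 15] need $\delta\lesssim k^{-1/2}$, and those of [8] use incoherence. The continuous-time dynamics is a mirror flow [13], whose limit for vanishing initialization is an inverse scale space flow [11, 4]. Berthier [3] relates its time average to the lasso path. For the limiting path on Gaussian designs, Declèves, Boursier and Flammarion [6] obtain the oracle $\ell_2$ rate from $n\gtrsim k^2+k\log d$ samples. Osher, Ruan, Xiong, Yao and Yin [10] show that the inverse scale space flow visits the oracle estimator under the irrepresentable condition, for signals of order $\lambda\log k$. RIP guarantees that condition only when $\delta\lesssim k^{-1/2}$. We know of no earlier lower bounds of the kind proved here.

We borrow several ideas. Treating the correlations as a perturbation of one-dimensional dynamics comes from [12]. Differential inequalities for a Bregman divergence are used in [10], and a stagewise contraction is used in [14]. The monotonicity induced by negatively correlated columns appears in [2]. That a wrongly signed coordinate must travel twice as far is observed in [6].

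## 2 Model and Algorithm

Let $S$ be the support of $w^\star$, and let $w^\star_{\min}$ and $w^\star_{\max}$ be the smallest and largest of the $|w^\star_i|$, $i\in S$. We write $\Sigma=X^{\mathsf T}X/n$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The design is fixed and all probabilities refer to $\xi$.

**Definition 1.** A pair $(X,w^\star)$ with $|S|=k$ is a *$\delta$-instance* if $|w^{\mathsf T}\Sigma w-\|w\|^2|\le\delta\|w\|^2$ for all $(k+1)$-sparse $w$.

This is the RIP assumption of [12], and the following is their constant step size method.

**Algorithm 1.** Given $\alpha,\eta>0$, set $u_0=v_0=\alpha\mathbf 1$. For $t\ge0$ let
$$w_t=u_t\odot u_t-v_t\odot v_t,\qquad g_t=X^{\mathsf T}(y-Xw_t)/n,$$
$$u_{t+1}=u_t\odot(\mathbf 1+4\eta g_t),\qquad v_{t+1}=v_t\odot(\mathbf 1-4\eta g_t).$$

We call $(\alpha,\eta)$ *admissible* if $\alpha^2\le\bar\sigma/\log d$ and $\eta\le1/(20w^\star_{\max})$. This includes every choice allowed in [12, Corollary 3].

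## 3 Main Results

Our first result rules out the oracle $\ell_\infty$ rate when $\delta$ is much larger than $(\log k/k)^{1/4}$.

**Theorem 1 (Rectification).** There are absolute constants $c,C>0$ such that the following holds. Let $2\le k\le d^c$, let $\delta\le1/2$ satisfy $\delta^2\sqrt k\ge C\sqrt{\log k}$, and put
$$K=\min\{\delta^2\sqrt k/25,\ \sqrt{2\log d}\}.$$
For any $M\ge1$ and $\kappa\ge1$ there is a $\delta$-instance with $n\le d^{1-c}$, $w^\star_{\min}=M\lambda$ and $w^\star_{\max}=\kappa w^\star_{\min}$ on which, with probability at least $1-k^{-3}$,
$$\|w_t-w^\star\|_\infty\ge K\bar\sigma/40$$
simultaneously for all $t\ge0$, $\alpha^2\le\bar\sigma/\log d$ and $\eta\le1/(120Kw^\star_{\min})$.

For $\kappa\ge6K$ this covers all admissible parameters, even if they are chosen with knowledge of $w^\star$ and $\xi$. The bound does not improve as $M\to\infty$. The second obstruction does depend on the signal strength.

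**Theorem 2 (Cascade).** For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds. Let $2\le k\le d^c$ and $\delta\le1/2$, and let $m\ge1$ be an integer with $(\delta^2/150)^mk\ge1$. For any $1\le M\le(1-\varepsilon)(2m+1)$ and $\kappa\ge1$ there is a $\delta$-instance with $n\le d^{1-c}$, $w^\star_{\min}=M\lambda$ and $w^\star_{\max}=\kappa w^\star_{\min}$ on which, with probability at least $1-k^{-3}$,
$$\#\{i:|w_{t,i}-w^\star_i|\ge\varepsilon\lambda/30\}\ge(\delta^2/150)^mk$$
simultaneously for all $t\ge0$, $\alpha^2\le\bar\sigma/\log d$ and $\eta\le1/(40\cdot4^mw^\star_{\min})$.

For $\kappa\ge2\cdot4^m$ this again covers all admissible parameters. The next theorem matches both lower bounds.

**Theorem 3 (Upper Bound).** For every $\varepsilon\in(0,1)$ there are $c_*,C_*>0$ such that the following holds. Let $2\le k\le d^{c_*}$, let $m\ge1$ be an integer, and consider a $\delta$-instance with
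$$w^\star_{\min}\ge\gamma:=(1+\varepsilon)(2m-1)\lambda,\qquad \delta\ell\le c_*,\qquad\text{where }\ell=\log(ew^\star_{\max}/\gamma).$$
Put $\Gamma=d+w^\star_{\max}/\bar\sigma$ and $R=(C_*\delta^2)^mk\ell^2$. Run Algorithm 1 with
$$L:=\log\frac{\bar\sigma}{\alpha^2}\ge C_*m\log\Gamma,\qquad \eta\le\frac{(\Gamma L)^{-C_*}}{\bar\sigma},\qquad t=\Big\lfloor\frac{(1-\varepsilon/10)L}{8\eta\lambda}\Big\rfloor .$$
Then, with probability at least $1-k^{-3}$:

1. $\|w_t-w^\star\|^2\le C_*k\bar\sigma^2+R\lambda^2\,\mathbf 1\{R>1\}$.
2. If $R\le1$ and $\delta^2\sqrt k\,\ell\le c_*\sqrt{\log d}$, then $\|w_t-w^\star\|_\infty\le C_*\bar\sigma(\sqrt{\log k}+\delta^2\sqrt k\,\ell)$.

Taking $m$ as large as the signal permits gives $\ell\le\log(3ew^\star_{\max}/w^\star_{\min})$. For $m=1$, the condition $R\le1$ has the form assumed in [12]. For strong signals with bounded $w^\star_{\max}/w^\star_{\min}$, Theorem 1 shows that the term $\delta^2\sqrt k$ is sharp up to a constant.

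**Corollary 1 (The Oracle $\ell_\infty$ Rate).** Fix $\beta>0$ and $M>1$. Let $k\to\infty$ with $\log k=o(\log d)$, and consider all $k^{-\beta}$-instances with $w^\star_{\min}\ge M\lambda$ and $w^\star_{\max}\le kw^\star_{\min}$. Say that the oracle rate holds if, uniformly over these instances and with probability tending to one, some admissible $(\alpha,\eta)$ and some $t$ give $\|w_t-w^\star\|_\infty=O(\bar\sigma\sqrt{\log k})$.

- If $\beta>1/2$, the oracle rate holds for every $M>1$.
- If $1/4<\beta<1/2$, it holds for $M>3$ and fails for $M<3$.
- If $\beta<1/4$, it fails for every $M$, even if $M$ grows with $k$ and $d$.

For $M<1$, no estimator has the oracle risk [9].

**Corollary 2 (The $\ell_2$ Staircase).** Fix an integer $m\ge1$, $M\in(2m-1,2m+1)$ and $\kappa\ge2\cdot4^m$. There are $c,C>0$ such that the following holds for $2\le k\le d^c$ and $\delta\le c$. Consider $\delta$-instances with $w^\star_{\min}=M\lambda$ and $w^\star_{\max}\le\kappa w^\star_{\min}$. Let $\mathcal E$ be the infimum of $\|w_t-w^\star\|^2$ over $t$ and admissible $(\alpha,\eta)$. Each bound below holds with probability at least $1-k^{-3}$.

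- If $\delta^{2m}k\ge C$, then $\mathcal E\le C(k\bar\sigma^2+\delta^{2m}k\lambda^2)$ on every instance, and $\mathcal E\ge c\,\delta^{2m}k\lambda^2$ on some instance.
- If $\delta^{2m}k\le c$, then $\mathcal E\le Ck\bar\sigma^2$ on every instance.

Theorems 2 and 3 also allow $m$ to grow. For small $\delta$, flat signals and small step sizes, they show that the signal strength needed for an $\ell_2$ bound free of $d$ is
$$w^\star_{\min}\asymp\lambda\Big(1+\frac{\log k}{\log(1/\delta)}\Big).$$
In the cascade, the null columns are orthogonal to the true ones. Hence the factor $\log k$ assumed in [10] is necessary for Algorithm 1, even under the irrepresentable condition.

## 4 Proof Sketch

This section is informal, and complete proofs are in the appendix. For small $\alpha$ and $\eta$, coordinate $j$ has a hidden position $\rho_j$ that starts at $0$ and moves with velocity $g_j$. The estimate $w_j$ is negligible while $|\rho_j|<1$. It can be positive only at the wall $\rho_j=1$, and negative only at the wall $\rho_j=-1$. Pure noise coordinates reach a wall at time $1/\lambda$, and we must stop before then.

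**Rectification.** Fitting $k$ true coordinates displaces the others by up to $\delta\sqrt k$ in the $\ell_2$ norm. This can carry $\delta^2k$ null coordinates to the wall $+1$. Those with positive noise stay there and fit it. Those with negative noise leave, but too slowly to reach $-1$ by time $1/\lambda$. Their average is therefore of order $\bar\sigma$. A true coordinate with total correlation $\delta$ to this group acquires a bias $\delta\cdot\sqrt{\delta^2k}\,\bar\sigma$.

**The Cascade.** Split the support into groups of sizes proportional to $k,\delta^2k,\dots,\delta^{2m}k$, all with value $\gamma$. Until it is fitted, each group pushes the next one towards $-1$. The first group arrives at $+1$ at time $1/\gamma$. Each later group must then cross from $-1$ to $+1$, so the last arrives no earlier than $(2m+1)/\gamma$.

**The Upper Bound.** A true coordinate that is still unfitted after time $2/\gamma$ must have been pushed by the others. By RIP, the squared error therefore contracts by $\delta^2$ over each such period, down to the noise on the activated null coordinates. These coordinates depend on the noise, which could cost a factor $\log d$. However, each $\rho_j$ is a Lipschitz function of $\xi$. Gaussian concentration thus confines them to a *deterministic* set of size about $\delta^2k$.

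## 5 Further Improvements

**Random Designs.** For isotropic sub-Gaussian designs, Theorem 3 with $m=2$ applies to all signals above $3(1+\varepsilon)\lambda$ once $n\gtrsim k^{3/2}\log d$, up to powers of $\ell$. This improves on the quadratic dependence on $k$ in [12]. Our lower bounds use structured designs. They limit what RIP can imply, and do not contradict the simulations in [12], which use a fixed signal and a random design.

**Computation.** The step size in Theorem 3 is polynomially small, so we do not obtain nearly linear running time. We do not analyze the increasing step size scheme of [12]. Our constants are not optimized and require $d$ to be very large.

# Appendix

Appendix A proves Theorems 1 and 2, Appendix B proves Theorem 3, and Appendix C proves the corollaries.

Replacing $(y,\alpha^2,\eta)$ by $(qy,q\alpha^2,\eta/q)$ multiplies every $w_t$ by $q$. We may therefore choose units freely. Note also that $2\le k\le d^c$ with small $c$ makes $d$ large and $\log k/\log d$ small.

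## A Proofs of the Lower Bounds

### A.1 Set Up

Write $x=4\eta$, and call $a_t=w_t+g_t$ the *target* at step $t$.

**Lemma A.1.** Let $x\le1/(5W)$ and $\alpha^2\le W/2$. Suppose that one coordinate satisfies $u_t,v_t>0$, $u_tv_t\le\alpha^2$ and $|w_t|,|a_t|\le W$. Then $x|g_t|\le2/5$, $u_{t+1},v_{t+1}>0$ and $u_{t+1}v_{t+1}\le\alpha^2$. Moreover, $w_{t+1}$ lies between $w_t$ and $a_t$.

*Proof.* We have $|g_t|\le2W$ and $u_{t+1}v_{t+1}=u_tv_t(1-x^2g_t^2)$. Also $w_{t+1}=w_t+\mu g_t$, where
$$\mu=x\big(u_t^2(2+xg_t)+v_t^2(2-xg_t)\big).$$
Since $u_t^2+v_t^2\le|w_t|+2u_tv_t\le2W$, we get $0\le\mu\le24/25$. ∎

In particular, suppose a box contains $0$, has all coordinates bounded by $W$, and is mapped into itself by $w\mapsto a$. Then the iterates stay in the box, and the lemma applies at every step.

**The designs.** Each construction specifies a *core* Gram matrix $\Sigma_0$ of size at most $2k$, with unit diagonal and $\|\Sigma_0-I\|\le\delta$. Given $\theta\in(0,1/4]$, set
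$$X/\sqrt n=\operatorname{diag}(\Sigma_0^{1/2},\ I_{k'},\ I_{d_1},\ X_2),\qquad d_1=\lceil d^{1-\theta}\rceil .$$
The second block holds the $k'\ge1$ support coordinates not used in the core, and we give them the value $w^\star_{\max}$. The last two blocks carry no signal. The matrix $X_2$ supplies the remaining columns and satisfies RIP of order $k+1$ with constant $\delta$. It can be chosen with $O(\delta^{-2}k\log d)$ rows [1].

This is a $\delta$-instance. Both theorems force $\delta\ge k^{-1/2}$, so $n\le d^{1-c}$ for small $c$. The blocks evolve separately, and we use only the first and the third.

Let $z=X^{\mathsf T}\xi/n$. In the third block the $z_j$ are independent $N(0,\bar\sigma^2)$ variables. Call $j$ in this block a *noise coordinate* if $(1-\theta)\lambda\le z_j\le\lambda$. Their expected number is at least $d^{\theta(1-\theta)}/O(\sqrt{\log d})\ge d^{\theta/2}$. By the Chernoff bound, there are at least $k$ of them with probability $1-k^{-3}/2$, and we work on this event.

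A noise coordinate has constant target $z_j$. By Lemma A.1 with any valid $W\ge\lambda$, its value $w_{t,j}$ increases within $[0,z_j]$, and $v_{t,j}\le\alpha$.

### A.2 Proof of Theorem 1

Take $\bar\sigma=1$, $\theta=1/4$ and $\gamma=M\lambda$. Let
$$Q=\lceil36/\delta^2\rceil,\qquad k_1=\lfloor k/(2Q)\rfloor,\qquad k_0=Qk_1.$$
Then $Q\ge144$ and $k_1\ge\delta^2k/148$, so $K^2/k_1\le\delta^2/4\le1/16$. Also $1\le K\le\lambda\le\gamma$.

The core consists of a set $S_0$ of $k_0$ true coordinates, one further true coordinate $o$, and a set $F$ of $k_1$ null coordinates. The true coordinates have value $\gamma$. The non-zero off-diagonal entries of $\Sigma_0$ are $3/k_0$ between $S_0$ and $F$, and $K/k_1$ between $o$ and $F$. Thus $\|\Sigma_0-I\|\le3/\sqrt Q+K/\sqrt{k_1}\le\delta$.

Writing $\bar w_0$ and $\bar w_F$ for averages over $S_0$ and $F$, the targets are
$$\begin{aligned}
a_i&=\gamma-(3/Q)\bar w_F+z_i &&(i\in S_0),\\
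a_o&=\gamma-K\bar w_F+z_o,\\
a_j&=3(\gamma-\bar w_0)+(K/k_1)(\gamma-w_o)+z_j &&(j\in F).
\end{aligned}$$

Each $z_j$ is standard normal, and they are independent within $S_0$ and within $F$. Both $K^2$ and $k_1$ exceed a large multiple of $\log k$. Hence, with probability $1-k^{-3}/2$:

- $|z_j|\le K/40$ throughout the core;
- the average of $z$ over $S_0$ is at most $1/30$;
- at least $k_1/8$ indices $j\in F$ have $z_j\ge1$.

The rest of the argument is deterministic. The box
$$|w_i-\gamma|\le\gamma\ \ (i\in S_0),\qquad |w_o-\gamma|\le5K\gamma,\qquad |w_j|\le4\gamma\ \ (j\in F)$$
is mapped into itself by the targets. So Lemma A.1 applies at all times with $W=6K\gamma$.

Fix a noise coordinate, and let $t_b$ be the first time it reaches $\lambda/4$. For $t\ge t_b$ its error is at least $\lambda/4\ge K/40$, so we only need to treat $t<t_b$. For such $t$, its $u$-variable is at most $\sqrt\lambda$ and has grown by a factor of at least $1+x\lambda/4$ per step. Therefore
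$$\alpha(1+x\lambda/4)^t\le\sqrt\lambda\qquad(t<t_b).\tag{1}$$

**Step 1: negative noise is not fitted.** We show by induction that $w_{t,j}\ge-1/80$ for $j\in F$ and $t<t_b$. Suppose this holds up to time $t$. Up to that time,
$$a_i\le\gamma+z_i+3/(80Q)\quad(i\in S_0),\qquad a_o\le\gamma+3K/80.\tag{2}$$
By Lemma A.1 the same bounds hold for $w_i$ and $w_o$. Consequently
$$a_j\ge z_j-1/4\qquad(j\in F).\tag{3}$$
If $v_j\le\alpha$, its next value is at most $2\alpha$. If $v_j>\alpha$, then $u_j<\alpha$ and $w_j<0$, so $-g_j\le K/40+1/4\le\lambda/12$. For $t+1<t_b$, (1) now gives
$$v_{t+1,j}^2\le4\alpha^2(1+x\lambda/12)^{2(t+1)}\le4\alpha^2(1+x\lambda/4)^{t+1}\le4\alpha\sqrt\lambda\le1/80.$$
The last step uses $\alpha^2\le2/\lambda^2$ and that $d$ is large. This completes the induction, so (2) and (3) hold for all $t<t_b$.

**Step 2: the coordinates in $F$ are activated first.** Let $t_a$ be the first $t$ with $\alpha(1+3x\gamma/2)^t\ge1$. Consider $i\in S_0\cup\{o\}$ and times before $t_b$. Whenever $u_i\ge\alpha$ we have $w_i\ge0$, so $g_i\le3\gamma/2$ by (2). Hence, for $t\le t_a$ with $t<t_b$,
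$$u_{t,i}\le2\alpha(1+3x\gamma/2)^t\le4,\qquad w_{t,i}\le16\le\gamma/10.\tag{4}$$
This proves the theorem if $t_a\ge t_b$, so assume $t_a<t_b$.

By (4), every $j\in F$ has $a_j\ge2\gamma$ up to time $t_a$. Thus $g_j\ge3\gamma/2$ as long as $w_j<1/2$. If $w_{t,j}<1/2$ for all $t<t_a$, then $u_{t_a,j}\ge1$ and so $w_{t_a,j}\ge1/2$. Each $j\in F$ therefore reaches $1/2$ by time $t_a$.

**Step 3: the bias persists.** If $z_j\ge1$, then $a_j\ge3/4$ by (3), so $w_j$ stays at least $1/2$ once it gets there. Together with Step 1, this gives
$$\bar w_F\ge\tfrac1{16}-\tfrac1{80}=\tfrac1{20},\qquad a_o\le\gamma-K/40\qquad(t_a\le t<t_b).$$
By (4) and Lemma A.1, $w_{t,o}\le\gamma-K/40$ for all $t<t_b$. ∎

### A.3 Proof of Theorem 2

Choose units with $w^\star_{\min}=1$, so that $\lambda=1/M$ and $\alpha^2\le1/\log d$. Let $\theta=\varepsilon/30$ and $Q=\lceil36/\delta^2\rceil$. The core consists of groups $S_0,\dots,S_m$ of true coordinates with value $1$. Their sizes are
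$$k_r=Q^{m-r}\lfloor k/(2Q^m)\rfloor .$$
They sum to less than $k$, and $k_m\ge k/(4Q^m)\ge(\delta^2/150)^mk$.

Let $\Sigma_0=I-N$, where the symmetric matrix $N$ has entries $3/k_{r-1}$ between $S_{r-1}$ and $S_r$, and zeros elsewhere. Then $\|N\|\le6/\sqrt Q\le\delta$.

On the core, let $\hat w=w^\star+\Sigma_0^{-1}z$. Its coordinates have variance at most $2\bar\sigma^2$. So with probability $1-k^{-3}/2$, all of them lie in $[1-\theta,1+\theta]$. With $e=\hat w-w$ we have $g=e-Ne$, where
$$(Ne)_i=3\bar e_{r-1}+(3/Q)\bar e_{r+1}\qquad(i\in S_r).$$
Here $\bar e_r$ is the average over $S_r$, and $\bar e_{-1}=\bar e_{m+1}=0$.

In terms of $e$, the target map is $e\mapsto Ne$. It preserves the box $0\le e_i\le2\cdot4^r$ $(i\in S_r)$, because $3/4+12/Q\le1$. Lemma A.1 therefore applies with $W=2\cdot4^m$. In particular $e\ge0$ at all times.

**Step 1: the last group is late.** Put
$$\Lambda=\log\frac{\sqrt\theta}{2\alpha},\qquad b=\log(1+x(1+2\theta)),\qquad\psi_{t,i}=\log\frac{u_{t,i}}\alpha .$$
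Note that $\Lambda$ is large when $d$ is. Let $t_r$ be the first time at which $\psi_{t,i}>\Lambda$ for some $i\in S_r$, possibly infinite. Before $t_r$, every $i\in S_r$ has $w_i\le\theta$ and $e_i\ge1-2\theta$.

If $u_{t,i}<\alpha^2/\sqrt\theta$, then $\psi_{t+1,i}\le-\Lambda$, since $u_i$ at most doubles in one step. Otherwise $v_{t,i}^2\le\theta$, and so $g_i\le e_i\le1+2\theta$. If in addition $i\in S_r$ with $r\ge1$ and $t<t_{r-1}$, then
$$g_i\le1+2\theta-3(1-2\theta)\le-(1+2\theta).$$
Since $1-q\le1/(1+q)$, we obtain
$$\psi_{t+1,i}\le\begin{cases}\max\{-\Lambda,\ \psi_{t,i}+b\}&\text{always},\\ \max\{-\Lambda,\ \psi_{t,i}-b\}&\text{if }i\in S_r,\ r\ge1,\ t<t_{r-1}.\end{cases}$$

As $\psi_{0,i}=0$, the first line gives $bt_0\ge\Lambda$. Suppose $bt_{r-1}\ge\Lambda$. By the second line, $\psi$ is non-positive on $S_r$ until $t_{r-1}$, and is at most $-\Lambda$ at that time. By the first line, $bt_r\ge bt_{r-1}+2\Lambda$. Hence $bt_m\ge(2m+1)\Lambda$.

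For $t<t_m$, all $k_m$ coordinates of $S_m$ have error at least $1-\theta\ge\theta\lambda$.

**Step 2: by then the noise is fitted.** Suppose $t_m<\infty$ and some noise coordinate $j$ has $w_{t_m,j}<\theta\lambda$. Then $g_j\ge(1-2\theta)\lambda$ at all earlier steps. By concavity of the logarithm,
$$\log\frac{u_{t_m,j}}\alpha\ge t_mb\,\frac{(1-2\theta)\lambda}{1+2\theta}\ge\frac{1-4\theta}{1-\varepsilon}\Lambda\ge(1+\varepsilon/2)\Lambda .$$
Thus $u_{t_m,j}\ge\frac12\sqrt\theta\,e^{\varepsilon\Lambda/2}\ge2$. This contradicts $v_{t_m,j}\le\alpha$ and $w_{t_m,j}<1$. So for $t\ge t_m$, all of the at least $k$ noise coordinates have error at least $\theta\lambda$. ∎

## B Proof of Theorem 3

### B.1 Set Up

Take $\bar\sigma=1$, and change signs of columns so that $w^\star\ge0$. Replace $y$ by its projection onto the column space of $X$, which does not change the iterates. Let $\theta=\varepsilon/30$ and $T=(1-3\theta)/\lambda$.

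Constants $c,C$ depend only on $\varepsilon$ and may change from line to line. The constants $c_*,C_*$ are chosen last. In particular, we may assume $\delta\le\theta$ and $L\ge\max\{\lambda^2,4\gamma/\theta\}$. We write $\omega$ for any quantity bounded by $C\Gamma^{O(1)}e^{-\theta^2L/2}$. For large $C_*$, each $\omega$ below is at most $\Gamma^{-10}$.

**The flow.** Let $\phi(\rho)=e^{L(\rho-1)}-e^{-L(\rho+1)}$, applied coordinatewise. Then $\phi'\ge L|\phi|$, and $|\phi|\le e^{-\theta L}$ on $[-1+\theta,1-\theta]$. We first study
$$\dot r=(y-Xw)/\sqrt n,\qquad\rho=X^{\mathsf T}r/\sqrt n,\qquad w=\phi(\rho),\qquad r(0)=0.\tag{5}$$
The loss $\|y-Xw\|^2/(2n)$ has derivative $-\sum_j\phi'(\rho_j)\dot\rho_j^2\le0$, so the solution exists for all times.

Suppose $\tilde r$ solves (5) with an extra forcing term of norm at most $f$. Since $\langle\rho-\tilde\rho,w-\tilde w\rangle\ge0$, we have $\frac12\frac{d}{ds}\|r-\tilde r\|^2\le f\|r-\tilde r\|$. Hence
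$$\|r(s)-\tilde r(s)\|\le sf.\tag{6}$$

**Error decomposition.** In this appendix $a$ denotes the least squares estimator on $S$, extended by zeros. Put
$$h=w-a,\qquad z=X^{\mathsf T}(y-Xa)/n,\qquad p=-(\Sigma-I)h.$$
Then $z_S=0$, and $z$ is a centered Gaussian vector with covariance at most $\Sigma$. The flow reads
$$\dot\rho=z-h+p.$$

Let $\mathcal G$ be the event that
$$\|a-w^\star\|^2\le Ck,\quad\|a-w^\star\|_\infty\le C\sqrt{\log k},\quad\|z\|_\infty\le(1+\theta)\lambda,\quad\|y\|/\sqrt n\le\Gamma^2.$$
Gaussian tail bounds give $\mathbb P(\mathcal G)\ge1-k^{-3}/4$. On $\mathcal G$ we have $T\|z\|_\infty\le1-2\theta$, and $\lambda\le(1-\theta)\gamma\le a_i\le2w^\star_{\max}$ for $i\in S$.

Finally, let $\rho^o_j=\phi^{-1}(a_j)$ and
$$D_j=\int_{\rho^o_j}^{\rho_j}(\phi(q)-a_j)\,dq\ge0,\qquad D=\sum_jD_j.$$
Then $\dot D_j=h_j\dot\rho_j$.

### B.2 Technical Lemmas

In both lemmas we assume $\mathcal G$. We also assume that there are $T'\le T$ and $F\subseteq S^c$ with $|F|\le k$ such that $|\rho_j|\le1-\theta$ on $[0,T']$ for all $j\notin S\cup F$.

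**Lemma B.1.** The following hold on $[0,T']$.

1. $\frac12\|h\|^2-\omega\le h^{\mathsf T}\Sigma h\le2\|h\|^2+\omega$, and $\|p_J\|\le6\delta\|h\|+\omega$ whenever $|J|\le k$.
2. $\|w\|\le3\Gamma^2$, and $\|\rho\|_\infty,\|\rho^o\|_\infty\le1+\theta$.
3. $\dot D\le-\frac14\|h\|^2+\|z_F\|^2+\omega$.
4. $\|h(s')\|\le C(\|h(s)\|+\|z_F\|+1)$ for $s\le s'$.
5. $D_j\le3|h_j|$ for all $j$, and $D_j\le|w_j|/L$ for $j\notin S$. For $i\in S$ we have $D_i\le4h_i^2/a_i$. If also $w_i\ge\theta a_i$, then $D_i\le h_i^2/(\theta a_iL)$.

*Proof.* (1) A set of at most $3k$ indices splits into six blocks of size at most $\lceil k/2\rceil$. Any two blocks contain at most $k+1$ indices. So the corresponding principal submatrix of $\Sigma-I$ has norm at most $6\delta$. Apply this to $S\cup F\cup J$. Outside $S\cup F$ we have $|h_j|\le e^{-\theta L}$, and $\|\Sigma\|\le2d$.

(2) The loss decreases, so $\|Xw\|/\sqrt n\le2\Gamma^2$. The lower bound in (1) applies equally to $w$, which gives $\|w\|\le3\Gamma^2$. Finally, $\phi(1+\theta)>3\Gamma^2$.

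(3) We have $\dot D=\langle z,h\rangle-h^{\mathsf T}\Sigma h$ and $|\langle z,h\rangle|\le\|z_F\|\|h\|+\omega$. Apply (1).

(4) Up to an additive constant, the loss equals $\frac12h^{\mathsf T}\Sigma h-\langle z,h\rangle$. It decreases, so the same estimates give the claim.

(5) Use $D_j\le|h_j||\rho_j-\rho^o_j|$. With (2), this gives $D_j\le3|h_j|$. If $w_i\ge\theta a_i$, then $\phi'\ge L\theta a_i$ between $\rho_i$ and $\rho^o_i$, which gives the last bound. If $w_i<\theta a_i$, then $|h_i|\ge(1-\theta)a_i$, so $3|h_i|\le4h_i^2/a_i$. For $j\notin S$, integrate $|\phi|\le\phi'/L$. ∎

The next lemma quantifies how long one coordinate takes to be fitted.

**Lemma B.2.** Let $s\ge0$ and $s+\theta/\gamma\le s'\le T'$. For $i\in S$,
$$\int_{s'}^{T'}h_i^2\le2a_i\Big[1+\theta-\rho_i(s)-(1-\theta)^3a_i\big(s'-s-\tfrac\theta\gamma\big)\Big]_++C\int_s^{T'}p_i^2+\omega.\tag{7}$$
For $j\notin S$,
$$\int_{s'}^{T'}h_j^2\le\int_s^{T'}\big(2(z_j+p_j)^2+1\big).\tag{8}$$

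*Proof.* We drop the coordinate index. For (7), we have $\dot D=-h^2+hp\le(p^2-h^2)/2$. Hence $\int_{s'}^{T'}h^2\le2D(s')+\int_{s'}^{T'}p^2$, and it remains to bound $D(s')$. Split $D=D^++D^-$, where
$$D^+=\int_{\rho^o}^\rho(\phi_+-a),\qquad D^-=\int_\rho^{\rho^o}\phi_-\in[0,w_-/L].$$
First,
$$\dot D^-=-w_-(a+w_-+p)\le-aLD^-+p^2/4.$$
Therefore $D^-(s')\le\omega+\frac14\int_s^{s'}p^2$.

Next let $\tilde h=w_+-a$, so that $\tilde hh\ge\tilde h^2$ and $\dot D^+=\tilde h(p-h)$. The function
$$G(q)=D^+(q)-\frac1{4\theta}\int_s^qp^2$$
satisfies $G\le D^+$ and $\dot G\le-(1-\theta)\tilde h^2$. We claim that $G(s')$ is at most $\omega$ plus $a$ times the bracket in (7). Since $G$ decreases, we may assume $G>0$ on $[s,s']$.

At times when $w\ge\theta a$, Lemma B.1(5) gives $\dot G\le-(1-\theta)\theta aLG$. If these times have measure at least $\theta/\gamma$ in $[s,s']$, then $G(s')\le\omega$.

Otherwise $w<\theta a$ on a set of measure greater than $s'-s-\theta/\gamma$, and on that set $\dot G\le-(1-\theta)^3a^2$. In this case $w(s)\le a$, since otherwise $w$ would pass through $a$, where $G\le0$. Thus $G(s)\le a(\rho^o-\rho(s))\le a(1+\theta-\rho(s))$. The claim follows, and with it (7).

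For (8), we have $\dot D\le\frac12((z+p)^2-w^2)$ and $D\le|w|/L$. Multiply by $\chi^2$, where $\chi(q)=\min\{(q-s)/(s'-s),1\}$, and integrate by parts over $[s,T']$. Since $L(s'-s)\ge4$,
$$\int\chi^2w^2\le\int(z+p)^2+\int\chi|w|\le\int(z+p)^2+\frac12\int(\chi^2w^2+1).$$
Rearranging gives (8). ∎

### B.3 The Key Propositions

The first proposition shows that few coordinates are displaced by the correlations.

**Proposition B.1.** On $\mathcal G$ there is a set $J_0$ with $|J_0|\le C\delta^2k\ell^2$ such that, on $[0,T]$,
$$|\rho_j|\le T|z_j|+\theta/2\quad(j\notin S\cup J_0),\qquad\rho_i\ge-\theta/2\quad(i\in S\setminus J_0).\tag{9}$$
Moreover, $\int_{\theta/\gamma}^T\|h\|^2\le Ck\gamma$.

*Proof.* Let $F(s)$ be the set of $j\notin S$ with $\max_{[0,s]}|\rho_j|>1-\theta$. Let $T'=\sup\{s\le T:|F(s)|\le k\}$. By continuity $|F(T')|\le k$, so Lemma B.1 applies on $[0,T']$.

Put $H^2=\|h\|^2+k\lambda^2$ and $V=D+k\lambda^2/\gamma$. Parts (3) and (5) of the lemma, with $|w_j|/L\le(w_j^2+1)/\gamma$, give
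$$\dot V\le-\tfrac14H^2+Ck\lambda^2,\qquad V\le C\min\{\sqrt kH,\ H^2/\gamma\}.\tag{10}$$
Let $\Psi(V)=\max\{V/\sqrt k,\sqrt{\gamma V}\}$. Then $\sqrt k\lambda\le\Psi(V)\le CH$, so $\dot V/\Psi(V)\le-cH+C\sqrt k\lambda$. Since $V(0)\le7kw^\star_{\max}$ and $\lambda T\le1$,
$$\int_0^{T'}\|h\|\le C\int_0^{V(0)}\frac{dq}{\Psi(q)}+C\sqrt k\le C\sqrt k\,\ell .$$

Let $b_j=\int_0^{T'}|p_j|$ and $J_0=\{j:b_j\ge\theta/2\}$. For $|J|\le k$, Lemma B.1(1) and Minkowski's inequality give $\|b_J\|\le C\delta\sqrt k\,\ell+\omega$. Since $\delta\ell\le c_*$, the set $J_0$ cannot contain $k$ indices. Taking $J=J_0$ then gives $|J_0|\le C\delta^2k\ell^2$.

For $j\notin S$, $h_j$ has the sign of $\rho_j$, so $|\rho_j|$ grows at rate at most $|z_j|+|p_j|$. For $i\in S$, we have $\dot\rho_i\ge p_i$ whenever $\rho_i\le0$. This proves (9) on $[0,T']$. In particular $|\rho_j|\le1-3\theta/2$ for $j\notin S\cup J_0$. If $T'<T$, then $F(s)\subseteq J_0$ slightly beyond $T'$, which is a contradiction. So $T'=T$.

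Finally, (10) gives $\dot V\le-cV^2/k+Ck\lambda^2$, and hence $V(s)\le Ck(1/s+\lambda)$. Integrating the first inequality in (10) from $\theta/\gamma$ to $T$ gives the last claim. ∎

The set $J_0$ depends on the noise. The second proposition removes this dependence.

**Proposition B.2.** There is a deterministic set $A\subseteq S^c$ with $|A|\le C\delta^2k\ell^2\le k$ such that, with probability at least $1-d^{-\theta}$, we have $|\rho_j|\le1-\theta$ on $[0,T]$ for all $j\notin S\cup A$.

*Proof.* Let $Y_j=\max_{[0,T]}|\rho_j|$, let $M_j$ be a median of $Y_j$, and set $A=\{j\notin S:M_j>\theta\}$.

Take $j\in A$. Then $\mathbb P(Y_j>\theta)\ge1/2$, whereas $\mathcal G^c$ and $\{T|z_j|>\theta/2\}$ each have probability at most $1/8$. By (9), $\mathbb P(\mathcal G\cap\{j\in J_0\})\ge1/4$. Summing over $A$ gives $|A|\le C\delta^2k\ell^2$.

We use Gaussian concentration [7]: a $B$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $q$ with probability at most $e^{-q^2/(2B^2)}$. By (6), $Y_j$ is $T\sqrt{1+\delta}$-Lipschitz in the standard Gaussian vector $\xi/\sqrt n$. For $j\notin S\cup A$ this gives
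$$\mathbb P(Y_j>1-\theta)\le\exp\Big(-\frac{(1-2\theta)^2\lambda^2}{2(1+\delta)(1-3\theta)^2}\Big)\le d^{-1-\theta}.$$
A union bound finishes the proof. ∎

### B.4 Error Bounds for the Flow

Put $Z^2=\|z_A\|^2+|A|+1$. Since $A$ is deterministic, with probability $1-k^{-3}/4$,
$$Z\le C(\delta\sqrt k\,\ell+\sqrt{\log k})\le C\sqrt k,\qquad\|z_A\|_\infty\le C\sqrt{\log k}.\tag{11}$$
We work on the intersection of this event, $\mathcal G$ and the event of Proposition B.2. It has probability at least $1-k^{-3}$. Both lemmas now apply with $F=A$ and $T'=T$.

**Step 1: contraction.** Let
$$\tau=(1+10\theta)/\gamma,\qquad s_0=\theta/\gamma,\qquad s_r=s_0+(2r-1)\tau\quad(1\le r\le m).$$
With $\Delta=\theta/\lambda$, we have
$$s_m\le\frac{1+11\theta}{(1+30\theta)\lambda}\le T-4\Delta.$$

Apply (7) with $(s,s')=(s_{r-1},s_r)$. Recall that $a_i\ge(1-\theta)\gamma$ and $\rho_i\ge-1-\theta$, and note that $(1-\theta)^4(1+9\theta)\ge1+2\theta$.

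- For $r\ge2$ the interval has length $2\tau$, and the bracket in (7) vanishes.
- For $r=1$ it has length $\tau$. The bracket vanishes if $a_i\ge3\gamma$, and by (9) it also vanishes if $i\notin J_0$. Each remaining index contributes at most $18\gamma$.

Let $I_r=\int_{s_r}^T\|h\|^2$. Summing (7) over $S$ and (8) over $A$, and using Lemma B.1(1), we get
$$\int_{s_r}^T\|h_S\|^2\le C\delta^2I_{r-1}+18\gamma|J_0|\mathbf 1\{r=1\}+\omega,\qquad\int_{s_r}^T\|h_{S^c}\|^2\le C\delta^2I_{r-1}+CTZ^2.$$
We have $I_0\le Ck\gamma$, $C\delta^2\le1/4$ and $\gamma\le4^m\lambda$. Iterating, and taking $C_*$ large, gives
$$\frac{I_m}\Delta\le c'R\lambda^2+CZ^2,\qquad\frac1\Delta\int_{s_m}^T\|h_S\|^2\le c'R\lambda^2+C\delta^2Z^2+\omega.\tag{12}$$
Here $c'\le1/32$ can be made as small as needed by enlarging $C_*$.

At some time in $[T-4\Delta,T-3\Delta]$ we have $\|h\|^2\le I_m/\Delta$. By Lemma B.1(4),
$$\|h\|^2\le R\lambda^2/4+CZ^2\qquad\text{on }[T-3\Delta,T].\tag{13}$$

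**Step 2: removing the term in $\lambda$.** Assume now that $R\le1$ and $\delta^2\sqrt k\,\ell\le c_*\sqrt{\log d}$. By (11), $\delta Z$ is a small multiple of $\lambda$. Hence (13) and Lemma B.1(1) give $\|p\|_\infty\le\lambda/4$ on $[T-3\Delta,T]$.

By (12), there is $\bar s\in[T-3\Delta,T-2\Delta]$ with $\|h_S(\bar s)\|\le\lambda/4$. So $w_i(\bar s)\ge a_i/2$ for all $i\in S$. This persists until $T$, because $\dot\rho_i=a_i/2+p_i>0$ when $w_i=a_i/2$.

On $[\bar s,T]$, parts (5) and (3) of Lemma B.1 now give
$$D\le C(\|h\|^2+Z^2)/L,\qquad\dot D\le-\tfrac14\|h\|^2+Z^2\le-cLD+CZ^2.$$
Using (13) at time $\bar s$, together with $L\ge\lambda^2$, we find
$$D(T-\Delta)\le C(\lambda^2e^{-c\lambda}+Z^2)/L\le CZ^2/L.$$
Therefore $\int_{T-\Delta}^T\|h\|^2\le C\Delta Z^2$. By Lemma B.1(4) again,
$$\|h\|\le CZ\qquad\text{on }[T-\Delta/2,T].\tag{14}$$

**Step 3: the $\ell_\infty$ bound.** On the interval in (14), every $j\in S\cup A$ has
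$$|z_j+p_j|\le P:=\|z_A\|_\infty+C\delta Z+1.$$
Also $|w_j|\ge|h_j|$, where for $j\in S$ we use $w_j\ge a_j/2$. Now $\dot h_j=\phi'(\rho_j)(z_j+p_j-h_j)$ and $\phi'(\rho_j)\ge L|w_j|$. So whenever $|h_j|\ge2P$,
$$\frac d{ds}|h_j|\le-\frac L2h_j^2.$$
It follows that $|h_j(T)|\le\max\{2P,4/(L\Delta)\}\le CP$. The other coordinates are at most $e^{-\theta L}$ in absolute value. By (11),
$$\|h(T)\|_\infty\le C(\sqrt{\log k}+\delta^2\sqrt k\,\ell).\tag{15}$$

### B.5 From the Flow to Algorithm 1

Let $\iota=8\eta/L$. Write $w_t$ for the iterates and $w(s)$ for the flow. Let $\Pi$ denote quantities bounded by a fixed power of $\Gamma L$. We prove by induction that
$$\|w_t-w(t\iota)\|_\infty\le1/d\qquad\text{whenever }t\iota\le T.$$

Assume this at all steps $l<t$. Then $\|w_l\|,\|g_l\|\le\Pi$ for $l<t$, and $\eta\Pi$ is small. As in Lemma A.1, $u_l^2+v_l^2\le|w_l|+2\alpha^2\le\Pi$ in each coordinate.

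Let $\tilde r$ be the piecewise linear path from $0$ with slope $(y-Xw_l)/\sqrt n$ on $[l\iota,(l+1)\iota]$. Let $\tilde\rho=X^{\mathsf T}\tilde r/\sqrt n$. Taking logarithms in the updates and using $\eta t\le L$ gives, for $l\le t$,
$$u_l^2=e^{L(\tilde\rho(l\iota)-1)+O(\eta\Pi)},\qquad v_l^2=e^{-L(\tilde\rho(l\iota)+1)+O(\eta\Pi)}.\tag{16}$$
Hence $\phi(\tilde\rho)=w_l+O(\eta\Pi)$ on $[l\iota,(l+1)\iota]$ for $l<t$. So $\tilde r$ solves (5) with a forcing term of norm at most $\eta\Pi$. By (6), $\|\tilde\rho(t\iota)-\rho(t\iota)\|_\infty\le\eta\Pi$.

Along the flow, $e^{L(\pm\rho_j-1)}\le|w_j|+1\le\Pi$. Thus (16) gives $\|w_t-w(t\iota)\|_\infty\le\eta\Pi\le1/d$, which completes the induction.

The stopping time of the theorem is $t=\lfloor T/\iota\rfloor$. Since $\|\dot w\|\le\Pi$, we have $\|w_t-w(T)\|\le1$. Part 2 now follows from (15) and the bounds on $a-w^\star$ in $\mathcal G$.

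If $R>1$, part 1 follows from (13) and (11). If $R\le1$ and $\delta^2\sqrt k\,\ell\le c_*\sqrt{\log d}$, it follows from (14). In the remaining case, $\delta^2\ell\le c_*$ forces $k\ge\log d$. Then $R\lambda^2\le2k$, and (13) suffices again. ∎

## C Proofs of Corollaries

The parameters in Theorem 3 are admissible, since $\Gamma\ge\max\{d,w^\star_{\max}/\bar\sigma\}$.

*Proof of Corollary 1.* For the positive claims, let $m_0=1$ if $\beta>1/2$, and $m_0=2$ if $1/4<\beta<1/2$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)(2m_0-1)\le M$. Apply Theorem 3 with the largest $m\ge m_0$ that the signal permits. Then $\ell=O(\log k)$, so $\delta\ell$, $R$ and $\delta^2\sqrt k\,\ell$ all tend to zero. Part 2 gives the oracle rate.

If $\beta<1/2$ and $M<3$, apply Theorem 2 with $m=1$ and $\kappa=8$. The error is at least of order $\lambda$, and $\lambda/(\bar\sigma\sqrt{\log k})\to\infty$. If $\beta<1/4$, apply Theorem 1 with $\kappa=6K\le k$, and note that $K/\sqrt{\log k}\to\infty$. ∎

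*Proof of Corollary 2.* Choose $\varepsilon$ with $(1+\varepsilon)(2m-1)\le M\le(1-\varepsilon)(2m+1)$. In Theorem 3, $\ell\le\log(3e\kappa)$, so $R\asymp\delta^{2m}k$. Part 1 gives both upper bounds, and Theorem 2 gives the lower bound. ∎
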